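\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Real}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}

\title{Universal Point Convolutional Networks from a Single Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{\centering Abstract}

\textit{Point convolutional neural networks (PCNN) extend a function on a point cloud by Gaussians, convolve it with a kernel made of finitely many translated Gaussians, and restrict the result to the cloud. This paper determines what such networks can express when the width and the translations are fixed and the only input is the constant function.}

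\textit{We prove that six layers built from one untranslated Gaussian, of any width, determine every closed triangle mesh in $\Real^3$ up to a rigid motion. No genericity is assumed. This contrasts with finite point sets, on which even arbitrary distance-based message passing is incomplete.}

\textit{We also prove that PCNN is universal on all weighted point clouds and their limits if and only if its translations affinely span the space. For the usual $3\times3\times3$ grid, a depth logarithmic in the diameter suffices, whatever the number of points, the sampling density and the accuracy.}

\section{Introduction}

A point cloud is usually a sample of a surface, and most benchmark clouds are sampled from triangle meshes. A network for such data should ignore the choice of sample while keeping all information about the shape.

Atzmon, Maron and Lipman \cite{AML} addressed the first requirement with PCNN. They showed that its Gaussian extension operator has a limit independent of the sampling, and that the extension of the constant function carries the indicator and the mean curvature vector of the surface. In their experiments the constant input reached $91.2\%$ on ModelNet40, against $92.3\%$ when coordinates were supplied. Whether the network sees the \emph{whole} shape was left unanswered.

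This paper answers that question. There are three obstacles. (i) Each layer is restricted to the shape, so the next layer has no access to the volumetric function. (ii) The filters form a fixed finite family, while the shapes have unbounded complexity. (iii) The rotation-invariant version of PCNN is a very weak distance-based message passing network, and even the strongest such networks confuse some finite point sets \cite{PC,Li}.

Our first result (Theorem \ref{t:mesh}) is that these obstacles cost nothing on closed meshes. Six rounds of the operator
\[
f\longmapsto \int_S e^{-|x-y|^2/2}f(y)\,da(y),\qquad x\in S,
\]
interleaved with pointwise nonlinearities and started from $f=1$, determine $S$ up to a rigid motion. The mesh may be symmetric or disconnected, and may have any size and any number of faces. The proof uses the behavior of Gaussian integrals at corners to make the features local coordinates. It then shows that any correspondence preserving the features is an isometry.

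Our second result (Theorem \ref{t:cloud}) concerns arbitrary weighted clouds. Here translations are needed: in $\Real^3$, any four affinely independent ones suffice and three never do. In particular, the convolution of \cite{AML}, with its original grid and weights, approximates every Hausdorff-continuous translation-invariant function uniformly over all samplings (Corollary \ref{c:cloud}).

\section{Previous Work}

\paragraph{Networks on sets and measures.}
PointNet \cite{Qi} and deep sets \cite{Za} are universal when they receive coordinates. Versions that are uniform in the number of points appear in \cite{BH,YLD}. A single continuous sum aggregation of fixed dimension cannot be injective on multisets of all sizes \cite{Am}. Our networks receive no coordinates, and their filters do not change with the input size.

\paragraph{Completeness under rigid motions.}
Distance-based message passing is incomplete on finite sets \cite{PC,Li}, though it is complete outside a set of measure zero \cite{Ho}. Complete architectures use high-order representations \cite{DM}, features on pairs of points \cite{De,Ho}, or, most recently, vector features \cite{DADM}. Theorem \ref{t:mesh} uses only scalar features and one fixed radial filter, and has no exceptional set.

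\paragraph{Continuous limits.}
The features of a graph network on a measure space are governed by color refinement \cite{GR,Bo}; Lemma \ref{l:color} is the form of this principle that we need. Keriven, Bietti and Vaiter \cite{KBV} prove universality for some radial kernels, using stronger networks with node identifiers. M\'emoli and Needham \cite{MN} study recovery from distance distributions and show that the global distribution does not determine a plane curve.

\paragraph{Tools.}
Several ideas below are classical. Expanding an exponential integral at the vertices of a polytope is familiar from \cite{Br}. Lemma \ref{l:exp} combines the minimal-relation argument of differential Galois theory \cite{PS} with Rosenlicht's unit theorem \cite{Ro}. Oddness under two reflections is a standard tool for spherical means \cite{AQ}. Lemma \ref{l:split} is a ground-state argument, related in spirit to recovering positions from differential coordinates \cite{Lip}. Passing to the smaller part of a split class goes back to \cite{Hop}.

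\section{Method}

\paragraph{Notations.}
A \emph{shape} is a nonzero finite positive Borel measure $\mu$ on $\Real^d$ with compact support $S$. Its mass is $|\mu|$. Put $\Phi(v)=e^{-|v|^2/2}$ and $u_\mu=\Phi*\mu$. The function $u_\mu$ is positive and real-analytic, and $\log u_\mu(x)=-|x|^2/2+O(|x|)$ at infinity. Rigid motions include reflections. Primes refer to a second shape.

A \emph{closed mesh} is the boundary of a finite union of nondegenerate tetrahedra in $\Real^3$, equipped with its area measure. Its \emph{faces} are the triangles of a fixed triangulation. It need not be connected or a manifold.

\subsection*{Convolution operator}
In \cite{AML}, both the extension and the kernel use Gaussians of width $\sigma$. The kernel Gaussians are centered at the points of a finite \emph{stencil} $Y=\{y_l\}_{l=1}^L$. Two such Gaussians convolve to one of width $\sqrt2\sigma$, which we take as the unit of length. Up to constants, extension, convolution and restriction then give linear combinations of the operators
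\begin{equation}\label{e:K}
K_lf(x)=\int\Phi(x-y-y_l)f(y)\,d\mu(y),
\end{equation}
where $\mu=\sum_i\omega_i\delta_{x_i}$. The weights in \cite{AML} are either the areas of Voronoi cells on the surface, or the \emph{practical weights} $\omega_i=1/\sum_j e^{-|x_i-x_j|^2}$. Formula \eqref{e:K} makes sense for every shape.

\subsection*{Network model}
A network of depth $t$ computes
\[
f^0=1,\qquad f^j=\operatorname{ReLU}\Big(b^j+\sum_l k^j_l\,K_lf^{j-1}\Big),\quad 1\le j\le t.
\]
The matrices $k^j_l$, the biases $b^j$ and the numbers of channels are free. A \emph{feature} of depth $t$ is a linear combination of the channels of $f^t$. It is a function of $(\mu,x)$. A \emph{classifier} takes the maxima over $S$ of finitely many features and applies a fully connected ReLU network to them.

\subsection*{Colors}
The \emph{color} $c_t(\mu,x)\in\Real^{\mathbb N}$ lists all features of depth $t$ with rational parameters. We allow $t=\infty$, meaning all depths, with $\infty+1=\infty$. Let $\Omega_r$ consist of the pairs $(\mu,x)$ for which $S\cup\{x\}$ lies in the closed ball of radius $r$ and $1/r\le|\mu|\le r$. With the weak topology on measures, $\Omega_r$ is compact.

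\begin{lemma}\label{l:color}
On $\Omega_r$, the uniform limits of features of depth $t$ are exactly the continuous functions of $c_t$. The color $c_{t+1}$ determines $c_t$. If $c_{t+1}(\mu,x)=c_{t+1}(\mu',x')$, then for every $l$
\begin{equation}\label{e:push}
(c_t)_*\big(\Phi(x-y_l-\cdot)\,\mu\big)=(c_t)_*\big(\Phi(x'-y_l-\cdot)\,\mu'\big).
\end{equation}
\end{lemma}

\begin{proof}
Each $K_l$ is a bounded operator on $C(\Omega_r)$. Let $\A_0$ be the constants, and let $\A_{t+1}$ be the closed unital algebra generated by all $K_lf$ with $f\in\A_t$. By induction $\A_t\subset\A_{t+1}$. Features of depth $t$ lie in $\A_t$. They are dense there, again by induction, because networks can be run in parallel and one hidden ReLU layer approximates any polynomial on a compact set \cite{Le}. By Stone--Weierstrass, $\A_t$ consists of the continuous functions of $c_t$. The inclusion $K_l\A_t\subset\A_{t+1}$ gives \eqref{e:push}. For $t=\infty$ use the closure of $\bigcup_t\A_t$.
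\end{proof}

Thus a continuous function on a compact subset of $\Omega_r$ is a uniform limit of features as soon as it is constant on color classes.

\section{Properties}

\subsection{Closed meshes}

\paragraph{Overview.}
The values of a convolution on a face determine it on the plane of that face, but not off the plane. So a face sees only a weighted projection of the mesh. We recover the missing coordinate in four stages:
\begin{enumerate}
\item After two layers, the features are local coordinates almost everywhere.
\item After three layers, patches with the same colors are isometric.
\item After five layers, a patch sees the whole mesh folded along its own plane.
\item After six layers, the distance to the centroid undoes the fold.
\end{enumerate}
This gives the following theorem, proved in Appendix \ref{a:mesh}.

\begin{theorem}\label{t:mesh}
Let $0\in Y\subset\Real^3$, and let $S,S'$ be closed meshes. All classifiers of depth six agree on $S$ and $S'$ if and only if $S'=gS$ for a rigid motion $g$ whose linear part fixes every point of $Y$.
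\end{theorem}

For $Y=\{0\}$ the mesh is determined up to a rigid motion. For the $3\times3\times3$ grid it is determined up to a translation.

\begin{corollary}\label{c:mesh}
Let $0\in Y$. Let $\mathcal K$ be a family of closed meshes that is compact for simultaneous Hausdorff convergence and weak convergence of area measures. Let $F:\mathcal K\to\Real$ be continuous and invariant under the motions in Theorem \ref{t:mesh}. For every $\epsilon>0$ there are $\delta>0$ and a classifier of depth six whose output is within $\epsilon$ of $F(S)$ on every $\delta$-net of every $S\in\mathcal K$, with Voronoi area weights.
\end{corollary}

\begin{proof}
The maximum of a feature over a set $X$ is uniformly continuous in $(\mu,X)$ when the supports and masses are bounded as in $\Omega_r$. By Theorem \ref{t:mesh} and Stone--Weierstrass, $F$ is close to a polynomial in finitely many such maxima, and hence to a classifier. Passing to a $\delta$-net moves the set, and each portion of the mass, by at most $\delta$.
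\end{proof}

\subsection{Arbitrary point clouds}

Translating a Gaussian amounts to conjugating it by an exponential. With $e_l(x)=e^{-y_l\cdot x}$,
\begin{equation}\label{e:gauge}
\Phi(x-y-y_l)=\Phi(y_l)\,\Phi(x-y)\,e_l(y)/e_l(x).
\end{equation}
This forces color classes to split.

\begin{lemma}\label{l:split}
Suppose $Y$ affinely spans $\Real^d$. Let $\nu$ be a shape supported in a compact set $C$. If every $u_\nu(\cdot-y_l)$ is constant on $C$, then $C$ is a point.
\end{lemma}

\begin{proof}
By \eqref{e:gauge}, $\int\Phi(x-y)e_l(y)\,d\nu(y)=\lambda_le_l(x)$ on $C$. The kernel is symmetric and the $e_l$ are positive, so all $\lambda_l$ equal one number $\lambda$. For $g=e_l/e_1$,
\[
\iint\Phi(x-y)e_1(x)e_1(y)\big(g(x)-g(y)\big)^2\,d\nu\,d\nu
=2\lambda\!\int\! e_l^2\,d\nu-2\lambda\!\int\! e_l^2\,d\nu=0.
\]
So each $(y_l-y_1)\cdot x$ is constant on the support of $\nu$, which is therefore a point $p$. The eigenvalue equations now give $(y_l-y_1)\cdot(x-p)=0$ on $C$.
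\end{proof}

The next theorem is proved in Appendix \ref{a:cloud}.

\begin{theorem}\label{t:cloud}
Let $Y\subset\Real^d$ be a stencil.
\begin{enumerate}
\item[(a)] If $Y$ affinely spans $\Real^d$, every continuous translation-invariant function on $\Omega_r$ is a uniform limit of features.
\item[(b)] Suppose $Y$ contains $0$ and the $2d$ vectors of length $h>0$ along the axes. On shapes of diameter at most $D$, where $D\ge1$, features of depth at most $4d\log_2D+C(d,h)$ suffice in (a).
\item[(c)] If $Y$ does not affinely span $\Real^d$, some weighted two-point cloud has, at both points, the same features as a weighted one-point cloud.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:cloud}
Let $Y$ be as in (b). Let $F$ be a translation-invariant, Hausdorff-continuous function on nonempty compact sets of diameter at most $D$. For every $\epsilon>0$ there is a classifier of the depth in (b), with the practical weights, whose output is within $\epsilon$ of $F(X)$ on every finite cloud $X$ of diameter at most $D$.
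\end{corollary}

\begin{proof}
The practical weights have total mass in $[1,e^{D^2}]$, so after translation all these clouds lie in one $\Omega_r$. Let $o$ be the weighted centroid. For fixed $v$, features approximate $-|x-o-v|$, whose maximum over $X$ is $-\dist(v,X-o)$. The functions $\dist(v,\cdot)$ separate compact sets. Apply Stone--Weierstrass on the compact space of sets of diameter at most $D$ in the ball of radius $D$.
\end{proof}

\subsection{Revisiting the choice of RBF}
The Gaussian was chosen in \cite{AML} for its approximation properties and its closed-form convolution. Theorem \ref{t:cloud}(a) singles it out as well.

\begin{proposition}\label{p:rbf}
Let $d\ge2$. Replace $\Phi$ in \eqref{e:K} by $\Psi(v)=g(|v|^2)$, where $g\in C^1[0,\infty)$ decreases strictly to $0$. If $\Psi$ is not a Gaussian, then Theorem \ref{t:cloud}(a) fails for some affinely spanning stencil.
\end{proposition}

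\section{Conclusions}

Restricting each convolution to the shape loses no information, even with a fixed stencil and a constant input. One Gaussian suffices for closed meshes, and $d+1$ Gaussians are necessary and sufficient for arbitrary weighted clouds in $\Real^d$.

The main limitation is that we bound the depth but not the number of channels or the size of the parameters. The proofs use Gaussian tails, so the parameters may be very large. The model has one width in all layers and no intermediate pooling, and Theorem \ref{t:mesh} uses area measure and flat faces. We do not know whether either depth bound is optimal. Quantitative stability is a natural next question.

\appendix
\section{Proofs}

\subsection{Closed meshes}\label{a:mesh}

In this subsection $c_t$ denotes the colors for the stencil $\{0\}$, and $K$ is the corresponding operator. These colors are invariant under rigid motions. Write $u=K1$.

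Let $S,S'$ be closed meshes, possibly two copies of one mesh. A \emph{patch} is a nonempty connected open subset of the interior of a face. A \emph{$t$-match} is a real-analytic diffeomorphism between two patches that preserves $c_t$.

Let $H$ be a continuous map from $S\sqcup S'$ to a metric space. A \emph{stack} for $H$ consists of a patch $O$, its \emph{base}, and finitely many real-analytic diffeomorphisms $\phi_i$ from $O$ onto disjoint patches, its \emph{sheets}. We require that $\phi_1$ is the identity and that $H^{-1}(H(s))=\{\phi_i(s)\}_i$ for all $s\in O$. Let $J_i>0$ be the area Jacobian of $\phi_i$. Suppose $w,w'$ are continuous and $H_*(w\mu)=H_*(w'\mu')$. Evaluating on $H(E)$ for compact $E\subset O$ gives
\begin{equation}\label{e:stack}
\sum_{\phi_i(O)\subset S}w(\phi_i(s))J_i(s)=\sum_{\phi_i(O)\subset S'}w'(\phi_i(s))J_i(s),\qquad s\in O.
\end{equation}

The proof uses two facts established after it. If $H$ determines $c_2$, every patch contains the base of a stack (Lemma \ref{l:stack}). Every $3$-match is the restriction of an isometry between planes (Lemma \ref{l:iso}).

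\begin{proof}[Proof of Theorem \ref{t:mesh}]
Invariance under the stated motions is immediate from \eqref{e:K}. We prove the converse.

\medskip\noindent\emph{Step 1: folding.}
Let $\chi$ be a $(t+1)$-match from a patch of $S$ to a patch of $S'$, with $t\ge3$. By Lemma \ref{l:iso} we may move the meshes so that $\chi$ is the identity on a patch in the plane $\Pi=\{z=0\}$. Write points as $(p,z)\in\Real^2\times\Real$. Let $\rho_b$ be the reflection in the horizontal plane $z=b$.

Let $f$ be a continuous function of $c_t$. On $\Pi$, the function $Kf$ is the planar convolution of $\Phi$ with
\begin{equation}\label{e:mf}
m_f=p_*\big(e^{-z^2/2}f\mu\big).
\end{equation}
By \eqref{e:push}, these convolutions agree for the two meshes on a patch. By analyticity they agree on $\Pi$, and the Fourier transform gives $m_f=m'_f$. Hence $H=(p,c_t)$ pushes $e^{-z^2/2}\mu$ and $e^{-z^2/2}\mu'$ to the same measure.

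Consider a stack for this $H$. Its maps $\phi_i$ are $t$-matches, hence isometries, and they preserve $p$. So $J_i=1$, and the heights $z_i=z\circ\phi_i$ are affine with $dz_i=\pm dz$. Equation \eqref{e:stack} becomes
\begin{equation}\label{e:heights}
\sum_{\phi_i(O)\subset S}e^{-z_i^2/2}=\sum_{\phi_i(O)\subset S'}e^{-z_i^2/2}.
\end{equation}
Call the stack \emph{balanced} if its sheets in $S$ can be paired bijectively with its sheets in $S'$ so that paired sheets have the same $|z_i|$. If the base is not horizontal, then $|z_i|=|z+\gamma_i|$ for constants $\gamma_i$, and $z$ ranges over an interval. The functions $e^{-\gamma z}$ are linearly independent, so by \eqref{e:heights} the stack is balanced.

Let $\nu,\nu'$ be the area measures of the non-horizontal faces. It follows that
\begin{equation}\label{e:fold}
\nu+\rho_0\nu=\nu'+\rho_0\nu'.
\end{equation}
To see this, subdivide the non-horizontal faces of $S,\rho_0S,S',\rho_0S'$ into polygons on which both sides have constant density. Stacks cover a dense open subset of $S\sqcup S'$. So each polygon has a dense set of points $y$ for which all occurrences of $y$ and $\rho_0y$ in $S\sqcup S'$ lie in stacks. At such points the pairings show that the densities agree.

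If \emph{all} stacks are balanced, the same argument gives
\begin{equation}\label{e:foldall}
w\mu+\rho_0(w\mu)=w'\mu'+\rho_0(w'\mu')
\end{equation}
for every continuous function $(w,w')$ on $S\sqcup S'$ that is preserved by all $t$-matches.

\medskip\noindent\emph{Step 2: horizontal stacks.}
We first record some elementary facts. The non-horizontal faces determine the solid, by the parity of crossings along generic horizontal lines. So if $\rho_b$ preserves $\nu$, it preserves the solid and its boundary; we call it a \emph{mirror}. A bounded mesh has at most one horizontal mirror. No face lies in the plane of a mirror, since a face has the solid on exactly one side. Finally, a compactly supported signed measure that is even or odd under each of two distinct horizontal reflections is zero, because its support is invariant under a nonzero translation.

Now let $t\ge4$. Suppose a horizontal stack has two sheets in $S$, at heights $z_1\ne z_2$, and put $b=(z_1+z_2)/2$. The identity on the first sheet is then a $4$-match from $S$ to $\rho_bS$. By \eqref{e:fold} for this match, $\nu-\rho_b\nu$ is odd under $\rho_{z_1}$. It is also odd under $\rho_b$, so it vanishes and $\rho_b$ is a mirror. Conversely, a mirror preserves $H$. Thus a horizontal stack that meets $S$ has exactly two sheets in $S$ if $S$ has a mirror, and exactly one otherwise. The same holds for $S'$.

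\medskip\noindent\emph{Step 3: all stacks are balanced when $t\ge4$.}
Take a stack based in the domain of $\chi$. It has a sheet at height $0$ in each mesh. The left side of \eqref{e:heights} is $1+e^{-2b^2}$ if $S$ has a mirror $\rho_b$, and is $1$ otherwise. The right side is analogous. There are therefore two cases.

If neither mesh has a mirror, every horizontal stack has at most one sheet in each mesh. By \eqref{e:heights} it is balanced.

Otherwise both have mirrors, at heights with $|b|=|b'|\ne0$. After reflecting $S'$ in $\Pi$ if necessary, $b=b'$. Then $\nu-\nu'$ is even under $\rho_b$ and odd under $\rho_0$, so it vanishes. Hence $S=S'$, and again every stack is balanced.

\medskip\noindent\emph{Step 4: unfolding.}
Let $o$ be the centroid of $\mu$, and define
\[
\Lambda(x)=\int|x-y|^2d\mu(y)=|\mu|\,|x-o|^2+V,\qquad V=\int|y-o|^2d\mu(y).
\]
For $x\in\Pi$ the integrand is invariant under $\rho_0$. So \eqref{e:foldall}, with $t=4$ and $w=w'=1$, shows that every $5$-match preserves $\Lambda$.

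Now let $\chi$ be a $6$-match, so $t=5$, and assume $o\notin\Pi$. Take total masses in \eqref{e:foldall} for the weights $1$ and $\Lambda$. Since $\int\Lambda\,d\mu=2|\mu|V$, we get $|\mu|=|\mu'|$ and $V=V'$. Thus $5$-matches preserve the distance to the centroid. In particular $|x-o|=|x-o'|$ on $\Pi$. After reflecting $S'$ in $\Pi$ if necessary, $o=o'$.

A point $y\in S$ in a stack has a partner $y'\in S'$ with $y'\in\{y,\rho_0y\}$ and $|y'-o|=|y-o|$. Since $o\notin\Pi$, this forces $y'=y$. Such points are dense, so $S\subset S'$, and symmetrically $S'\subset S$. We have proved that \emph{a $6$-match whose plane misses the centroid extends to a rigid motion taking $S$ onto $S'$.}

\medskip\noindent\emph{Step 5: conclusion.}
Let $c^Y_t$ be the colors for the stencil $Y$. They determine $c_t$, since $0\in Y$. Suppose all classifiers of depth six agree on $S$ and $S'$. Then $c_6^Y(S)=c_6^Y(S')$, since by Lemma \ref{l:color} features approximate $-\dist(c_6^Y,\gamma)$ for any color $\gamma$.

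Some face plane $\Pi$ of $S$ misses $o$. Otherwise the divergence theorem for the field $y-o$ would give the solid zero volume. A stack for $c_6^Y$ based in this face has a sheet in $S'$. This gives a $6$-match that preserves $c_6^Y$, and Step 4 extends it to a rigid motion $g$ with $gS=S'$. For $Y=\{0\}$ the proof is complete.

In general let $Q$ be the linear part of $g$. In coordinates with $\Pi=\{z=0\}$, write $y_l=(\alpha,\zeta)$ and $Q^{-1}y_l=(\alpha',\zeta')$. By \eqref{e:push} and analyticity, for every continuous function $f$ of $c_5$,
\[
Kf(x-y_l)=Kf(x-Q^{-1}y_l),\qquad x\in\Pi.
\]
For $f=1$, the two sides are planar Gaussian convolutions of measures with supports $p(S)+\alpha$ and $p(S)+\alpha'$. Hence $\alpha=\alpha'$, and so $\zeta'=\pm\zeta$.

Suppose $\zeta'=-\zeta\ne0$, and put $\psi(z)=e^{-z^2/2}\sinh(\zeta z)$. Then $(p,c_5)$ pushes $\psi(z)\mu$ to zero. Take a stack for this map based in a non-horizontal face of $S$. Its sheets in $S$ share $p$ and the distance to $o$. So there is one sheet, or there are two at heights $z(o)\pm\tau$, where $\tau$ ranges over an interval. By \eqref{e:stack}, either $\psi$ vanishes on an interval, or $\psi(z(o)+\tau)+\psi(z(o)-\tau)$ does. The first is false. The second extends analytically to $\tau=0$ and gives $z(o)=0$, which is also false. Hence $Qy_l=y_l$.
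\end{proof}

\begin{lemma}\label{l:stack}
If $H$ determines $c_2$, every patch contains the base of a stack for $H$.
\end{lemma}

\begin{proof}
For a polynomial $P$, the map $\Theta=(u,K[P(u)])$ is a function of $c_2$ and is analytic on each face plane. By Lemma \ref{l:rank} below, its Jacobian vanishes identically on a given face only for $P$ in a proper linear subspace. Choose $P$ outside these finitely many subspaces.

Let $N\subset S\sqcup S'$ consist of the edges and the critical points of $\Theta$. Then $\Theta(N)$ is compact, and it is null by Sard's theorem. Choose $x$ in the given patch with $\Theta(x)\notin\Theta(N)$. Over a small disc around $\Theta(x)$, the map $\Theta$ is a proper local diffeomorphism, hence a finite trivial covering. This gives a patch $O\ni x$ and analytic maps $\phi_i$ listing the fibers of $\Theta$.

Go through the indices $i$. If $H\circ\phi_i\not\equiv H$, shrink $O$ so that these maps differ at every point, and discard $\phi_i$. The remaining maps form a stack.
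\end{proof}

\begin{lemma}\label{l:iso}
Every $3$-match is the restriction of an isometry between planes.
\end{lemma}

\begin{proof}
Let $\chi$ map a patch of $S$ in a plane $\Pi$ to a patch of $S'$ in a plane $\Pi'$. Take a stack for $c_2$ whose base $O$ lies in the domain of $\chi$. By \eqref{e:push} and \eqref{e:stack}, for all $x,s\in O$,
\[
\sum_{\phi_i(O)\subset S}J_i(s)\Phi\big(x-\phi_i(s)\big)=\sum_{\phi_i(O)\subset S'}J_i(s)\Phi\big(\chi(x)-\phi_i(s)\big).
\]
Each term has the form $a(x)b(s)e^{B(x,s)}$ with $a,b$ positive and analytic. The exponent is $x\cdot\phi_i(s)$ on the left and $\chi(x)\cdot\phi_i(s)$ on the right. One exponent on the left is $x\cdot s$.

By Lemma \ref{l:exp} below and positivity, some exponent on the right has the same mixed derivatives as $x\cdot s$. In orthonormal coordinates on $\Pi$ this says $D\chi(x)^{T}D\phi_i(s)=I_2$. Fix $s$, and let $A$ be $D\phi_i(s)$ followed by orthogonal projection onto the direction of $\Pi'$. Then $D\chi(x)^TA=I_2$ is an identity between $2\times2$ matrices. So $D\chi$ is constant and $\chi$ is affine.

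By analyticity, $u'\circ\chi=u$ on all of $\Pi$. Comparing the quadratic growth of the logarithms shows that $\chi$ is an isometry.
\end{proof}

\begin{lemma}\label{l:rank}
For each face plane $\Pi$ there is $k\ge1$ such that the Jacobian of $(u,K[u^k])$ is not identically zero on $\Pi$.
\end{lemma}

\begin{proof}
Use coordinates with $\Pi=\{z=0\}$ and the measures $m_f$ of \eqref{e:mf}. We claim that if $f$ is real-analytic on $\Real^3$ and $\nabla u\wedge\nabla Kf\equiv0$ on $\Pi$, then $m_f$ is a constant multiple of $m_1$.

The claim implies the lemma. If it applied to every $f=u^k$, then $p$ and $u$ would be independent under the normalized measure $e^{-z^2/2}\mu$. Taking supports gives $(p,u)(S)=p(S)\times u(S)$. A generic vertical line through the face meets $S$ in finitely many points, so $u(S)$ would be finite. Then $u$ would be constant on the face, and hence on $\Pi$. But $u$ is positive and tends to zero.

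To prove the claim, triangulate $p(S)$ compatibly with the projections of all faces, edges and vertices. Then $m_f$ is a sum of measures on triangles and edges, each with a density analytic near the closed cell. The measures on edges come from vertical faces. Fix a direction $e$ on which the vertices have distinct projections. Call the point of a support that is farthest in direction $e$ its \emph{top vertex}. Place the origin of $\Pi$ at the top vertex of $m_1$, and put
\[
F_f(x)=e^{|x|^2/2}Kf(x)=\int e^{x\cdot p}e^{-|p|^2/2}\,dm_f(p).
\]

Suppose $m_f\ne0$ has top vertex $v$. Expand the densities at $v$ and integrate over the tangent cones of the cells. In a small open sector around $e$ this gives an asymptotic expansion
\begin{equation}\label{e:watson}
F_f(x)\sim e^{x\cdot v}\sum_{n\ge1}r_n(x),\qquad|x|\to\infty.
\end{equation}
Cells not containing $v$ contribute exponentially less. By the formula $\int_0^\infty s^je^{-as}ds=j!/a^{j+1}$, each $r_n$ is a homogeneous rational function of degree $-n$ whose denominator is a product of real linear forms. The expansion may be differentiated termwise, since a derivative only multiplies the density by a coordinate of $p$.

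The series in \eqref{e:watson} is nonzero. Indeed, $r_n$ is the Laplace transform of a sum of Taylor terms carried by cones and rays, and these measures are mutually singular. If all $r_n$ vanished, every analytic density adjacent to $v$ would vanish.

Now assume that $m_f$ is not a multiple of $m_1$, and let $R=F_f/F_1$. The hypothesis on the gradients reads
\begin{equation}\label{e:R}
x\wedge\nabla R=\nabla\log F_1\wedge\nabla R.
\end{equation}
We compare the two sides as formal series in decreasing degrees. Write $R\sim e^{x\cdot v}\widehat R$, and note that $\nabla\log F_1$ starts in degree $-1$. If $v\ne0$, nothing can cancel the leading term of $(x\wedge v)\widehat R$ in \eqref{e:R}. So $v=0$. The same reasoning applies to $f-\gamma$ for every constant $\gamma$, and shows that $\widehat R-\gamma\ne0$.

In polar coordinates write $\widehat R=\sum_n a_n(\theta)|x|^{-n}$, and let $j$ index its first nonconstant term. The operator $x\wedge\nabla$ is $\partial_\theta$. Degree $-j$ in \eqref{e:R} gives $a_j'=0$. Hence $a_j$ is a nonzero constant and $j\ne0$. Let $G(\theta)$ be the leading term of $F_1$, restricted to the unit circle. Degree $-j-2$ gives
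\[
a_{j+2}'=j\,a_j\,G'/G.
\]
Both $a_{j+2}$ and $G$ are meromorphic in $\theta$. The leading term of $F_1$ has negative degree, so a real linear factor survives in its reduced denominator. Thus $G$ has a pole. There $G'/G$ has a nonzero residue, whereas the derivative $a'_{j+2}$ has none. This contradiction proves the claim.
\end{proof}

\begin{lemma}\label{l:exp}
Let $\mathcal R$ be the ring of finite sums $\sum_i a_i(x)b_i(s)$, where $a_i,b_i$ are meromorphic germs in $x\in\mathbb C^2$ and $s\in\mathbb C^2$. Suppose $\sum_k\beta_ke^{B_k}=0$ is a finite relation with $\beta_k,B_k\in\mathcal R$ and $B_k$ holomorphic. Group together the indices whose exponents have the same mixed derivatives $\partial_x\partial_sB_k$. Then the sum over each group vanishes.
\end{lemma}

\begin{proof}
The ring $\mathcal R$ is the tensor product over $\mathbb C$ of the two fields of germs. We need two of its properties.

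First, a nonzero ideal stable under differentiation is all of $\mathcal R$. Take a nonzero element $\sum a_ib_i$ of the ideal with the fewest terms, and normalize $a_1=1$. Its $x$-derivatives have fewer terms, so they vanish. The element depends on $s$ alone and is therefore a unit.

Second, every unit of $\mathcal R$ has the form $a(x)b(s)$. Rosenlicht's theorem states that a nowhere vanishing regular function on a product of two irreducible complex varieties is a product of functions on the factors \cite{Ro}, \cite[Proposition 1.1]{KKV}. Apply it to the two algebras generated by the factors occurring in the unit and in its inverse.

Within a group, $e^{B_k-B_l}\in\mathcal R$, so each group merges into one term. It remains to exclude a nontrivial relation between exponentials from different groups. Take one with a minimal set of indices, say $1,\dots,n$; clearly $n\ge2$. The relations on this set form an $\mathcal R$-module, stable under $\beta_k\mapsto\partial\beta_k+\beta_k\partial B_k$ for each partial derivative $\partial$. Their $k$th coefficients form a nonzero ideal stable under differentiation, which is all of $\mathcal R$.

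Choose a relation with $\beta_1=1$. By minimality every relation is a multiple of it, so $\beta_2$ is a unit $a(x)b(s)$. The differentiated relation is also a multiple of it, which gives $\partial(B_1-B_2)=\partial\beta_2/\beta_2$. Hence the mixed derivatives of $B_1-B_2$ vanish, a contradiction.
\end{proof}

\subsection{Arbitrary point clouds}\label{a:cloud}

Here $c_t$ again denotes the colors for $Y$. A \emph{$t$-class} is a nonempty level set of $c_t(\mu,\cdot)$ in $S$.

\begin{proof}[Proof of Theorem \ref{t:cloud}]
\emph{A singleton class exists.}
Let $C$ be a $j$-class of color $\gamma$, and put $f_n=\max(0,1/n-\dist(c_j,\gamma))$. A subsequence of $f_n\mu/\!\int\! f_n\,d\mu$ converges to a probability measure $\nu$ on $C$. By \eqref{e:push}, each $u_\nu(\cdot-y_l)$ is constant on every $(j+1)$-class. For $j=\infty$, Lemma \ref{l:split} shows that $C$ is a point. We use this in case (a), with $t=\infty$.

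In case (b), take $\delta$ from Lemma \ref{l:quant} below. Let $N(C)$ be the largest size of a subset of $C$ with mutual distances at least $\delta$. Starting from $C_0=S$, we choose nested $j$-classes $C_j$ until we reach a point.

If $C_j$ contains two $(j+1)$-classes at distance at least $\delta$, one of them has $N\le N(C_j)/2$; choose it. Otherwise choose any $(j+1)$-class in $C_j$. By Lemma \ref{l:quant} it is $\delta$-separated, and from then on Lemma \ref{l:split} always puts us in the first case. So all steps but at most one halve $N$. Since $N(S)\le(1+2D/\delta)^d$, every such shape has a singleton $t$-class for
\[
t=\big\lfloor d\log_2(1+2D/\delta)\big\rfloor+1\le4d\log_2D+C'(d,h).
\]

\emph{Two more layers determine the shape.}
Let $\{p\}$ be a $t$-class of $\mu$, and suppose $c_{t+2}(\mu,x_0)=c_{t+2}(\mu',x_0')$. By \eqref{e:push}, $c_{t+1}(S)=c_{t+1}(S')$. Let $C'$ be the $t$-class of $\mu'$ with the color of $p$.

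Use the functions $f_n$ above for both shapes, dividing both by $\int f_n\,d\mu$. By \eqref{e:push} at $x_0,x_0'$, the resulting masses on $S'$ stay bounded above and away from zero. We obtain limits $\delta_p$ and a shape $\nu'$ on $C'$ such that
\[
\Phi(x-p-y_l)=u_{\nu'}(x'-y_l)\quad\text{whenever }c_{t+1}(\mu,x)=c_{t+1}(\mu',x').
\]
Each $x'\in C'$ has the $(t+1)$-color of a point of $S$, and that point must be $p$. By Lemma \ref{l:split}, $C'$ is a point $p'$.

Dividing the displayed equations for different $l$ now gives $x-p=x'-p'$ whenever the $(t+1)$-colors agree. So $x-p$ on $S$ and $x'-p'$ on $S'$ are the same continuous function of $c_{t+1}$. By \eqref{e:push},
\[
\Phi(x_0-p-v-y_l)\,\mu(p+dv)=\Phi(x_0'-p'-v-y_l)\,\mu'(p'+dv)\qquad\text{for all }l.
\]
Dividing again gives $x_0-p=x_0'-p'$, and then $\mu(p+dv)=\mu'(p'+dv)$. Thus $(\mu,x_0)$ and $(\mu',x_0')$ differ by a translation. Parts (a) and (b) follow from Lemma \ref{l:color}.

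\emph{Necessity.}
Suppose $y_l\cdot e=\eta$ for all $l$, with $|e|=1$. Fix $\tau>2|\eta|$. Put positive weights $\omega_1$ at $0$ and $\omega_2$ at $\tau e$, with
\[
\omega_1\big(1-e^{\tau\eta-\tau^2/2}\big)=\omega_2\big(1-e^{-\tau\eta-\tau^2/2}\big).
\]
Then $K_l1=\lambda\Phi(y_l)$ at both points, where $\lambda=\omega_1+\omega_2e^{-\tau\eta-\tau^2/2}$. The same holds for a single point of weight $\lambda$. By induction all features agree.
\end{proof}

\begin{lemma}\label{l:quant}
Let $Y$ consist of $0$ and the $2d$ axis vectors of length $h$. For $D\ge1$ put
\[
\epsilon=D^{-2}\min\Big(\frac1{10},\frac{h^2}{100d}\Big),\qquad\delta=\frac{\epsilon}{D+h}.
\]
Let $\nu$ be a shape supported in a compact set $C$ of diameter at most $D$, and consider $U=(u_\nu(\cdot-y_l))_l$ on $C$. Either two level sets of $U$ are at distance at least $\delta$, or every level set is $\delta$-separated.
\end{lemma}

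\begin{proof}
Each $\log u_\nu(\cdot-y_l)$ is $(D+h)$-Lipschitz on the convex hull of $C$. If one of them oscillates by more than $\epsilon$ on $C$, the first alternative holds. Assume otherwise.

For $x\in C$, let $\Ex$ be expectation under $\Phi(x-y)\,d\nu(y)/u_\nu(x)$. For a nonzero $a\in Y$ put
\[
Z=e^{a\cdot(y-x)},\qquad r_a(x)=\Ex Z=e^{h^2/2}\,u_\nu(x+a)/u_\nu(x).
\]
We have $r_a\le1$ where $a\cdot x$ is maximal on $C$, and $r_a\ge1$ where it is minimal. Hence $|\log r_a|\le2\epsilon$ on $C$. By Cauchy--Schwarz,
\[
\Ex|Z-1|\le\big(\Ex Z\cdot\Ex[(Z-1)^2/Z]\big)^{1/2}=\big(r_a(r_a+r_{-a}-2)\big)^{1/2}\le3\sqrt\epsilon.
\]

Suppose $x+w\in C$, $0<|w|\le1/D$ and $U(x+w)=U(x)$. Put $W=e^{w\cdot(y-x)}$, so that $|W/\Ex W-1|\le2D|w|$. Since $r_a(x+w)=e^{-a\cdot w}\,\Ex[ZW]/\Ex W$ equals $r_a(x)$,
\[
a\cdot w\le e^{a\cdot w}-1=\frac{\Ex\big[(Z-1)(W/\Ex W-1)\big]}{\Ex Z}\le8\sqrt\epsilon\,D|w|<\frac{h|w|}{\sqrt d}.
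\]
But some $a\in Y$ has $a\cdot w\ge h|w|/\sqrt d$. So distinct points of a level set are more than $1/D\ge\delta$ apart.
\end{proof}

\subsection{Choice of RBF}

\begin{proof}[Proof of Proposition \ref{p:rbf}]
Put weights $\omega_1,\omega_2$ at $0$ and $\tau e$, with $|e|=1$. The filter translated by $y$ gives equal responses at the two points exactly when
\[
G(y)=\omega_1\big[\Psi(y)-\Psi(y-\tau e)\big]-\omega_2\big[\Psi(y)-\Psi(y+\tau e)\big]
\]
vanishes. If $Y$ lies in the zero set of $G$, no feature distinguishes the two points, and Theorem \ref{t:cloud}(a) fails. So it suffices to make this zero set affinely span.

Write $y=\eta e+y^\perp$ with $|\eta|<\tau/2$, and let $s=|y^\perp|^2$. Both brackets are positive. Suppose their ratio is independent of $s$ for all $\tau$ and $\eta$. Its logarithmic derivative at $\eta=0$ shows that $\partial_b\log(g(s)-g(s+b))$ is independent of $s$, where $b=\tau^2$. So $g(s)-g(s+b)=A(s)(g(0)-g(b))$ for some function $A$. Letting $b\to\infty$ gives $A(s)=g(s)/g(0)$. Hence $g(s+b)g(0)=g(s)g(b)$, and $\Psi$ is a Gaussian.

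Otherwise, for some $\tau,\eta$, the ratio differs at two values $s_1<s_2$. Choose $\omega_2/\omega_1$ strictly between the two ratios. For a unit vector $n\perp e$, the signs of $G$ alternate at
\[
\eta e-\sqrt{s_2}\,n,\qquad \eta e+\sqrt{s_1}\,n,\qquad \eta e+\sqrt{s_2}\,n.
\]
If a hyperplane contained all zeros of $G$, it would contain the line through these points. By continuity $G$ would take both signs in an open half-space on one side of it, and so would vanish there. Hence the zero set affinely spans $\Real^d$.
\end{proof}

\end{document}
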